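# Identifiability of shapes in transmission problems with Gagliardo penalization: A critical exponent in dimension three and higher

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Transmission problem, Gagliardo semi-norm, identifiability, convex integration, branched transport.

**Abstract.** Penalization by the Gagliardo semi-norm of $W^s_p$ yields optimal shapes for a two-phase tracking problem whenever $0<sp<1$. We ask for which exponents an admissible shape is determined by its state. In dimension $d\ge3$, for two distinct constant conductivities and a $C^1$ source that is non-zero almost everywhere, this holds if and only if $sp\ge 1-1/d$. Below this value every admissible shape can be approximated in the Gagliardo norm by pairs of distinct shapes with a common state. The construction covers all uniformly elliptic $C^2$ isotropic quasi-linear laws separated by a positive gap, and all non-zero $C^1$ sources.

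## 1. Introduction

A subset $\Omega$ of a domain $D\subset\mathbf R^d$ describes an arrangement of two materials. With $\chi=\chi_\Omega$ and $\beta_\chi:=\chi\beta_++(1-\chi)\beta_-$, its *state* $u(\chi)\in H^1_0(D)$ is the weak solution of

$$-\operatorname{div}\big(\beta_\chi(|\nabla u|^2)\nabla u\big)=f\quad\text{in }D.\tag{1.1}$$

In [Sturm, 2013] the state is fitted to a given function $u_d$ by minimizing

$$\int_D|u(\chi)-u_d|^2\,dx+\alpha\int_D\int_D\frac{|\chi(x)-\chi(y)|^p}{|x-y|^{d+sp}}\,dx\,dy\tag{1.2}$$

over the class $BW^s_p(D)$ of characteristic functions for which the double integral is finite. That paper, which poses (1.1) in the plane, estimates the distance of two states by the distance of the shapes (Lemma 4.3). It then obtains optimal shapes for all $p\ge1$ and $0<s<1/p$ (Theorem 4.5). Continuous dependence and existence remain true in every dimension, and neither favors any particular exponent.

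Two improvements suggest themselves. One would like to estimate the distance of the shapes by that of the states. For exact data $u_d=u(\chi^\dagger)$, one would also like the optimal shapes to converge to $\chi^\dagger$ as $\alpha\searrow0$. Both amount to the injectivity of $\chi\mapsto u(\chi)$ on $BW^s_p(D)$.

Our results, all for $d\ge 3$, are the following.

1. For $sp<1-1/d$ injectivity fails in every neighborhood of every shape. We assume that the laws are $C^2$, uniformly elliptic and separated by a gap, and that $f$ is a non-zero $C^1$ function.
2. For $sp\ge1-1/d$, endpoint included, injectivity holds if $\beta_\pm$ are distinct constants and $f$ is bounded and non-zero almost everywhere.
3. For distinct constants $\beta_\pm$ and a suitable smooth source that vanishes on a ball, there are for every $sp<1$ two shapes with the same state and different fluxes.

The recovery of a diffusion coefficient from one interior solution is a classical problem, see [Richter, 1981] and [Alessandrini, 1986]. For positive sources, [Bonito et al., 2017] prove Hölder stability for coefficients in $H^t$ with certain $t>1/2$, and for piecewise constant coefficients. They leave identifiability of general bounded coefficients open. These Sobolev spaces contain no non-constant two-valued function. Our concern is the two-valued case and its exact regularity threshold.

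The closest antecedent of the uniqueness proof is the locality theorem of [Alberti et al., 2025], which builds on Delladio's work on super-density. It treats the divergence of a continuous planar field that vanishes on a set of finite fractional perimeter, and the order $1/2$ is critical there. We likewise integrate over well-chosen closed surfaces. Our field may be unbounded, so the equation is needed to prevent its concentration.

The counterexamples are obtained by convex integration in the sense of [Müller and Šverák, 2003]. The flexibility of pairs of divergence-free fields for $d\ge3$ was exploited in [Crippa et al., 2017]. Fractional regularity of convex integration solutions for multi-well problems was established in [Rüland et al., 2018], with non-optimal exponents. To reach the optimal exponent we combine laminates with the dyadic irrigation tree of branched transport [Xia, 2003], [Maddalena et al., 2003].

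Section 2 fixes the setting and states the results.

Section 3 proves a replacement theorem for constant fields.

Section 4 iterates this theorem and produces the counterexamples.

Section 5 proves uniqueness and draws the consequences for (1.2).

## 2. The identification problem

**2.1. Notation.** Throughout, $d\ge3$ and $D$ is a bounded Lipschitz domain. We put

$$\sigma:=sp\in(0,1),\qquad \vartheta:=1-\frac{\sigma}{d-1}.$$

The critical exponent enters through the equivalence

$$\sigma<\vartheta\iff\sigma<1-1/d.\tag{2.1}$$

We write

$$[\varphi]_U:=\int_U\int_U\frac{|\varphi(x)-\varphi(y)|}{|x-y|^{d+\sigma}}\,dx\,dy,\qquad\|\varphi\|_\sigma:=\|\varphi\|_{L_1(D)}+[\varphi]_D.$$

The double integral in (1.2) equals $[\chi]_D$. On characteristic functions, convergence in $\|\cdot\|_\sigma$ is the same as convergence in $W^s_p(D)$. Functions that agree almost everywhere are identified.

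Unless called dyadic, a *cube* $Q$ is open and has arbitrary orientation. Its side length is $r_Q$ and its center is $x_Q$. For $r_Q\le1$ we have $\|\chi_Q\|_\sigma\le Cr_Q^{d-\sigma}$. A *tiling* of an open set is a countable family of disjoint cubes in that set which covers it up to a null set. The *weight* of a family of cubes is $\sum r_Q^{d-\sigma}$.

A bounded open set $U$ has a Whitney tiling in any prescribed orientation. On each of its cubes $\operatorname{dist}(\cdot,\partial U)$ is comparable to $r_Q$, so its weight is at most

$$C\int_U\operatorname{dist}(x,\partial U)^{-\sigma}\,dx.\tag{2.2}$$

In particular, a cube $Q$ has a tiling of weight at most $C(N+1)r_Q^{d-\sigma}$ that avoids $N$ given hyperplanes.

**2.2. Setting and results.**

**Assumption 2.1.** *The functions $\beta_\pm$ belong to $C^2([0,\infty))$, and there are $k,K,g_0>0$ such that $\beta_+-\beta_-\ge2g_0$ and*

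$$k|\xi|^2\le\beta_\pm(|e|^2)|\xi|^2+2\beta_\pm'(|e|^2)(e\cdot\xi)^2\le K|\xi|^2\quad\text{for all }e,\xi\in\mathbf R^d.$$

The ellipticity condition is the one in [Sturm, 2013]. The gap is an additional hypothesis. The maps $e\mapsto\beta_\pm(|e|^2)e$ are Lipschitz and strongly monotone, so (1.1) is uniquely solvable. Moreover,

$$k\le\beta_\pm\le K,\qquad|\nabla_e\,\beta_\pm(|e|^2)|\le K/|e|.\tag{2.3}$$

**Theorem 2.2.** *Let Assumption 2.1 hold, let $f\in C^1(\overline D)$ be not identically zero, and let $sp<1-1/d$. For every $\chi\in BW^s_p(D)$ and $\varepsilon>0$ there are $\chi_1\ne\chi_2$ in $BW^s_p(D)$, equal to $\chi$ outside a ball of radius $\varepsilon$, such that*

$$u(\chi_1)=u(\chi_2),\qquad\|\chi_1-\chi\|_\sigma+\|\chi_2-\chi\|_\sigma<\varepsilon.$$

**Theorem 2.3.** *Let $\beta_+>\beta_->0$ be constants, let $f\in L_\infty(D)$ be non-zero almost everywhere, and let $sp\ge1-1/d$. Then $\chi\mapsto u(\chi)$ is injective on $BW^s_p(D)$.*

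**Corollary 2.4.** *Let $\beta_+>\beta_->0$ be constants and let $f\in C^1(\overline D)$ be non-zero almost everywhere. The following are equivalent.*

(a) *$sp\ge1-1/d$.*

(b) *The map $\chi\mapsto u(\chi)$ is injective on $BW^s_p(D)$.*

(c) *For each $M$ there is a modulus of continuity $\omega_M$ such that $\|\chi_1-\chi_2\|_{L_1}\le\omega_M(\|u(\chi_1)-u(\chi_2)\|_{L_2})$ whenever $[\chi_1]_D,[\chi_2]_D\le M$.*

(d) *For each $\chi^\dagger\in BW^s_p(D)$, all minimizers of (1.2) with $u_d=u(\chi^\dagger)$ converge to $\chi^\dagger$ in $L_1(D)$ as $\alpha\searrow0$.*

A shape is trivially invisible where the state is constant. The hypothesis on $f$ in Theorem 2.3 excludes more than this.

**Proposition 2.5.** *Let $\beta_+>\beta_->0$ be constants. There is $f\in C_c^\infty(D)$ such that, for every $sp<1$, two shapes $\chi_1,\chi_2\in BW^s_p(D)$ have a common state $u$ and satisfy $(\chi_1-\chi_2)\nabla u\not\equiv0$.*

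**Remark 2.6.** The following heuristic explains the exponent. If two shapes have a common state and $\beta_\pm$ are constant, then $(\beta_-\beta_{\chi_1}-\beta_+\beta_{\chi_2})\nabla u$ vanishes on $\Omega_1\setminus\Omega_2$ and has divergence $(\beta_+-\beta_-)f$. The source in $\Omega_1\setminus\Omega_2$ must therefore be drained through the complement. A tube of cross-section $m$ has a Gagliardo cost of order $m^\vartheta$ per unit length. A set of positive volume can be drained at finite cost precisely when $\vartheta>1-1/d$, that is, when $\sigma<1-1/d$.

## 3. Replacing a constant field by a microstructure

In this section Assumption 2.1 holds and $\sigma\in(0,1)$ is arbitrary. Constants depend only on $d,\sigma,k,K,g_0$ unless indicated otherwise. A *triple* $X=(e,j_1,j_2)\in(\mathbf R^d)^3$ represents a gradient and the fluxes of two shapes.

**3.1. Laminates.**

**Definition 3.1.** *A **refinement** of a triple $X$ on a cube $Q$ consists of a tiling $\{Q_i\}$ of $Q$ and a bounded family of triples $X_i$ such that*

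$$\sum_i(X_i-X)\chi_{Q_i}=(\nabla\varphi,y_1,y_2),$$

*where $\varphi$ is Lipschitz and vanishes outside $Q$, and $\operatorname{div}y_1=\operatorname{div}y_2=0$ in $\mathbf R^d$.*

We construct refinements on an arbitrary cube $Q$ of side one, write $r_i:=r_{Q_i}$, and transfer them to other cubes by scaling. Adding the same triple to $X$ and to all $X_i$ gives another refinement. So does refining each $X_i$ on $Q_i$, provided the resulting triples stay bounded.

**Lemma 3.2.** *Let $|\nu|=1$ and $-1\le h_-<0<h_+\le1$. Let $G\subset\overline B_2$ have at most $4d$ elements, and suppose its convex hull contains $B_\kappa$. For $0<\delta\le1$ there are a Lipschitz function $\varphi$ vanishing outside $Q$ and a tiling of $Q$ with the following properties, where $C=C(d,\sigma,\kappa)$.*

1. *On each cube $\nabla\varphi$ is a constant in $G\cup\{h_+\nu,h_-\nu\}$.*
2. *The tiling has weight at most $C/\delta$. The cubes with $\nabla\varphi\ne h_\pm\nu$ have weight at most $C\delta^{1-\sigma}$.*
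3. *If $\delta\le1/C$, both values $h_\pm\nu$ occur.*

*Proof.* Put $\varrho:=\operatorname{dist}(\cdot,\partial Q)$ and $N(z):=\min_{\xi\in G}\xi\cdot z$, so that $-2|z|\le N(z)\le-\kappa|z|$. In each Whitney cube $W$ of $Q$ choose at most $C$ points such that every $x\in\overline W$ satisfies $|x-y|\le\kappa\varrho(y)/8$ for one of them. Define

$$\psi(x):=\sup_y\big(\tfrac\kappa2\varrho(y)+N(x-y)\big),\qquad x\in Q,$$

where $y$ runs over all chosen points. A term can be positive only if $|x-y|<\varrho(y)/2$. Hence $\kappa\varrho/8\le\psi\le\kappa\varrho$, and on each $W$ at most $C$ terms matter.

Let $S$ be the $\delta$-periodic sawtooth function with slopes $h_\pm$ and minimum zero. Set $\varphi(x):=\min\{\psi(x),S(x\cdot\nu)\}$ in $Q$ and $\varphi:=0$ elsewhere. Since $S\le\delta$, there is $C_0\ge1$ such that $\varphi=S(x\cdot\nu)$ on every $W$ with $r_W>C_0\delta$. Such a cube sees both slopes, and $\varphi$ is locally affine there outside $C/\delta$ hyperplanes.

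On each remaining $W$, the continuous function $\varphi$ is pieced together from at most $C$ affine functions. It is therefore locally affine outside at most $C$ hyperplanes. These Whitney cubes have total weight at most $C\delta^{1-\sigma}$. We finish by tiling every $W$ so as to avoid its hyperplanes. ∎

We say that $X$ *splits* into $X'$ and $X''$ if

$$X=tX'+(1-t)X'',\qquad X'-X''=(c\nu,y_1,y_2),\qquad y_1\cdot\nu=y_2\cdot\nu=0,$$

for some $t\in(0,1)$, $c\in\mathbf R$ and unit vector $\nu$. The linear map

$$\mathcal Mz:=\big(cz,\ (\nu\cdot z)y_1-(y_1\cdot z)\nu,\ (\nu\cdot z)y_2-(y_2\cdot z)\nu\big)$$

satisfies $\mathcal M\nu=X'-X''$ and $|\mathcal Mz|\le|X'-X''||z|$. The last two components of $\mathcal M\nabla\varphi$ are divergence-free. With $h_+=1-t$ and $h_-=-t$, Lemma 3.2 thus yields a refinement $X+\mathcal M\nabla\varphi$ of $X$. Its triples equal $X'$ or $X''$, apart from *exceptional* cubes of weight at most $C\delta^{1-\sigma}$.

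Let $0<\kappa\le1$ and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. We use two choices of $G$, whose convex hulls both contain $B_{\kappa/\sqrt d}$.

(L1) For $G=\{h_+\nu\pm\kappa\mathbf e_l,\ h_-\nu\pm\kappa\mathbf e_l\}$, the exceptional triples lie within $\kappa|X'-X''|$ of $X'$ or $X''$.

(L2) For $G=\{\pm\kappa\mathbf e_l\}$, they lie within $\kappa|X'-X''|$ of $X$.

The constants do not depend on the splitting.

**Lemma 3.3.** *Let $X$ be the root of a tree of splittings of depth at most $n$, whose nodes have norm at most $R$. For $\kappa,\varepsilon\in(0,1]$ there is a refinement of $X$ of weight at most $C(n,\kappa,\varepsilon)$ in which every triple is within $\kappa R$ of a leaf. Every leaf occurs, and the cubes whose triple is not a leaf have weight at most $\varepsilon$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Apply (L1) with $\kappa/4$ to the first splitting. An exceptional triple has the form $X'+Z$ or $X''+Z$ with $|Z|\le\kappa R/2$. On its cube use the refinement of $X'$ or $X''$ with parameters $(\kappa/2,1)$, shifted by $Z$. The cubes so obtained have weight at most $C\delta^{1-\sigma}C(n-1,\kappa/2,1)$. Fix $\delta$ so small that this is at most $\varepsilon/2$ and both $X'$ and $X''$ occur.

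The other cubes have weight at most $C/\delta$. On them use the refinements of $X'$ and $X''$ with parameters $(\kappa,\varepsilon\delta/(2C))$. ∎

**3.2. Mixtures of the two materials.** Put

$$b(e):=\tfrac12(\beta_++\beta_-)(|e|^2),\qquad g(e):=\tfrac12(\beta_+-\beta_-)(|e|^2)\in[g_0,K/2].$$

For $\varsigma\in\{-1,1\}^2$ and $0\le\eta\le1$ define

$$Y_{\varsigma,\eta}(e):=\big(e,\ (b+(1-\eta)\varsigma_1g)e,\ (b+(1-\eta)\varsigma_2g)e\big),$$

with $b$ and $g$ evaluated at $e$. For $\eta=0$ both fluxes belong to pure materials, selected by $\varsigma$. The maps $Y_{\varsigma,\eta}$ are uniformly Lipschitz.

**Lemma 3.4.** *There is $\mu>0$, independent of $\sigma$, with the following property. Let $0<\eta<1/2$ and let $X=(e,j_1,j_2)$ satisfy*

$$e\ne0,\qquad|X-(e,be,be)|\le\mu|e|.\tag{3.1}$$

*Then $X$ is the root of a tree of splittings of depth four whose nodes have norm at most $C|e|$. The leaves have the form $Y_{\varsigma,\eta}(e')$ with $|e'-e|\le|e|/2$, and all four $\varsigma$ occur.*

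*Proof.* Let $\mu=\omega^3$ with $\omega$ small, and put

$$V_\pm:=j_1\pm(j_2-j_1)/\omega=be+O(\omega^2|e|).$$

Then $X$ is the midpoint of the triples $(e,V_\pm,(1\pm\omega)V_\pm)$. Since $d\ge3$, some unit vector is orthogonal to both flux differences. So this is a splitting.

Write either of these triples as $(e,V,\rho V)$. We realize it by a simple laminate of two isotropic conductors, see [Milton, 2002]. Set

$$A:=b+\omega,\qquad w:=Ae-V,\qquad\nu:=\frac w{|w|},\qquad H:=A-\frac{|w|}{e\cdot\nu}.$$

As $w=\omega e+O(\omega^2|e|)$, we have $A-H=\omega+O(\omega^2)>0$. Let

$$a_\pm:=A\pm\sqrt{A(A-H)},\qquad e_\pm:=e+(H/a_\pm-1)(e\cdot\nu)\nu.$$

From $a_++a_-=2A$ and $a_+a_-=AH$ we obtain

$$\tfrac12(e_++e_-)=e,\qquad\tfrac12(a_+e_++a_-e_-)=V,\qquad a_\pm e_\pm\cdot\nu=He\cdot\nu.$$

Hence $(e,V,\rho V)$ splits into the triples $(e_\pm,a_\pm e_\pm,\rho a_\pm e_\pm)$.

Each of these has the form $(e',a_1e',a_2e')$ with $|e'-e|=O(\sqrt\omega\,|e|)$. By (2.3), $a_m=b(e')+O(\sqrt\omega)$. For small $\omega$ we therefore have $|e'-e|\le|e|/2$ and $|a_m-b(e')|\le g(e')/2$. Two more splittings, with normal orthogonal to $e'$, move first $a_1$ and then $a_2$ to the values $b(e')\pm(1-\eta)g(e')$. ∎

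We fix $\gamma:=\min\{1/20,\mu/(4K)\}$ and $\tau:=g_0\gamma^2$.

**Definition 3.5.** *A triple $X=(e,j_1,j_2)$ is **mixed** if it satisfies (3.1). It is **admissible** with label $(\varsigma,\eta)$ if $e\ne0$, $0<\eta\le\gamma$ and*

$$|X-Y_{\varsigma,\eta}(e)|\le\tau\eta|e|.$$

*It is **strictly admissible** if this holds with $\tau/2$ in place of $\tau$.*

The Lipschitz continuity of $Y_{\varsigma,\eta}$ gives a constant $c_0>0$ with the following stability property.

(S) Let $0<\eta\le\gamma$, $e\neq0$ and $|X'-X|\le c_0\eta|e|$. Then $\frac34|e|\le|e'|\le\frac54|e|$. If $X=Y_{\varsigma,\eta}(e)$, then $X'$ is strictly admissible with label $(\varsigma,\eta)$. If $X$ is strictly admissible with this label, then $X'$ is admissible with this label.

**Lemma 3.6.** *For $\lambda_0,\varepsilon\in(0,1]$ there is $\eta_0\in(0,\gamma)$ such that every mixed triple has a refinement by strictly admissible triples $X_i$ with*

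$$\eta_i\in\{\eta_0,\gamma\},\qquad\tfrac13|e|\le|e_i|\le2|e|,\qquad\sum_i\eta_i^{\lambda_0}r_i^{d-\sigma}\le\varepsilon,$$

*and with $\varsigma_i=(1,-1)$ for some $i$.*

*Proof.* Apply Lemma 3.3 to the tree of Lemma 3.4 with $\eta=\gamma$. By (S), we can choose the parameters so that the triples which are not leaves are strictly admissible with $\eta_i=\gamma$, and occupy cubes of weight at most $\varepsilon/3$. The total weight is at most some $C_1=C_1(\varepsilon)$.

For any $\eta_0\in(0,\gamma)$, a leaf $Y_{\varsigma,\gamma}(e')$ splits into $Y_{\varsigma,\eta_0}(e')$ and $Y_{-\varsigma,\eta_0}(e')$, with normal orthogonal to $e'$. Apply (L2) to this splitting. Choose $\kappa$ so that the exceptional triples are strictly admissible with label $(\varsigma,\gamma)$. Then choose $\delta$ so that their weight in a unit cube is at most $\varepsilon/(3C_1)$ and both new triples occur. Neither choice depends on $\eta_0$, and so the total weight in a unit cube is at most some $C_2$ independent of $\eta_0$.

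The sum in the statement is at most $2\varepsilon/3+C_1C_2\eta_0^{\lambda_0}$. It remains to take $\eta_0$ small. The bounds on $|e_i|$ follow from Lemma 3.4 and (S). ∎

**3.3. Branching.** The next lemma concentrates a weak uniform flux in thin tubes.

**Lemma 3.7.** *Let $v\ne0$ and $0<t<1$. There are a tiling of $Q$ and a vector field $V$, constant on each cube, such that $(V-tv)\chi_Q$ is divergence-free in $\mathbf R^d$. On each cube either $V=0$ or $|V-v|\le\gamma|v|$. The tiling has weight at most $C$, and the cubes with $V\ne0$ have weight at most $Ct^\vartheta$.*

*Proof.* We may assume $v=\mathbf e_d$. Fix an integer $M\ge\sqrt d/\gamma$. Take an axis-parallel Whitney tiling of $Q$ and cut each of its cubes into $(2M)^{d-1}$ boxes similar to $R:=(0,1)^{d-1}\times(-M,M)$. This reduces the assertion to the same assertion for $R$.

Put $\rho:=t^{1/(d-1)}$ and $z_n:=M(1-2^{-n})$ for $n\ge0$. For a dyadic cube $E$ of side $2^{-n}$ in the base of $R$, let $E^\rho$ be the concentric cube of side $\rho2^{-n}$. Let $E'$ be a dyadic child of $E$. The cubes $E^\rho\cap E'$ and $(E')^\rho$ are translates of each other, and both lie in $E'$. Let $T_{E'}$ be the open oblique prism that joins the first, at height $z_n$, to the second, at height $z_{n+1}$. It lies in the block $E'\times(z_n,z_{n+1})$, so the prisms are disjoint. Define

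$$V:=\Big(\frac{(1-\rho)(x_{E'}-x_E)}{z_{n+1}-z_n},\,1\Big)\quad\text{on }T_{E'},$$

and $V:=0$ elsewhere in the upper half of $R$. Extend $V$ to the lower half so that its last component is even in $x_d$ and the others are odd. On the prisms, $|V-\mathbf e_d|\le\gamma$.

The field is tangent to the lateral faces of the prisms. On both sides of the heights $\pm z_n$, its last component is the characteristic function of $\bigcup_EE^\rho$, where $E$ has side $2^{-n}$. This function has mean $t$ on each $E$. For a smooth test function $\zeta$, the divergence theorem therefore gives

$$\int_{R\cap\{|x_d|<z_n\}}(V-t\mathbf e_d)\cdot\nabla\zeta\,dx=O(2^{-n}).$$

Thus $(V-t\mathbf e_d)\chi_R$ is divergence-free.

Take Whitney tilings of each prism and of the interior of its complement in its block. By (2.2) their weights are at most $C\rho^{d-1-\sigma}2^{-n(d-\sigma)}$ and $C2^{-n(d-\sigma)}$, respectively. There are at most $C2^{n(d-1)}$ blocks at level $n$. Since $\sigma<1$ and $\rho^{d-1-\sigma}=t^\vartheta$, summation over $n$ completes the proof. ∎

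**Theorem 3.8.** *Let $0<\lambda_0\le\vartheta$ and $\varepsilon>0$. There is $c_1>0$ such that every admissible triple $X=(e,j_1,j_2)$ with label $(\varsigma,\eta)$ has a refinement by strictly admissible triples $X_i$, with labels $(\varsigma_i,\eta_i)$, for which*

(i) *$\frac13|e|\le|e_i|\le2|e|$ and $\eta_i\ge c_1\eta$;*

(ii) *for each $i$, either $\eta_i\ge c_1$ or $(\varsigma_i,e_i)=(\varsigma,e)$;*

(iii) *$\sum_i\eta_i^\lambda r_i^{d-\sigma}\le\varepsilon\eta^\lambda$ for all $\lambda\in[\lambda_0,\vartheta]$;*

(iv) *$\varsigma_i=(1,-1)$ for some $i$.*

*Proof.* Write $j_m=be+\varsigma_mg(e-q_m)$ for $m=1,2$. Admissibility gives $|q_m-\eta e|\le\gamma^2\eta|e|$. For $0<\delta\le\gamma^2$ put

$$w_m:=\frac{q_m}\eta-\delta e,\qquad v_{1,2}:=\frac{w_1+w_2}2\pm\frac{w_1-w_2}{2\gamma}.$$

Then $|v_m-e|\le2\gamma|e|$. With $V_m:=\frac\eta2v_m$ we have

$$\begin{aligned}q_1&=\delta\eta e+(1+\gamma)V_1+(1-\gamma)V_2,\\q_2&=\delta\eta e+(1-\gamma)V_1+(1+\gamma)V_2.\end{aligned}\tag{3.2}$$

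Replace $V_1$ by the field of Lemma 3.7 for $v=v_1$ and $t=\eta/2$. On each cube where the new $V_1$ vanishes, replace $V_2$ in the same way. Since $e$ is unchanged, (3.2) defines a refinement of $X$. It has two kinds of cubes.

Where $V_1=V_2=0$, the triple is $Y_{\varsigma,\delta\eta}(e)$. We give it the label $(\varsigma,\delta\eta)$. These cubes have weight at most $C$.

The other cubes have weight at most $C\eta^\vartheta$. On each of them one field satisfies $|V_m-v_m|\le\gamma|v_m|$, and the other has its original value. Using $\eta\le\gamma\le1/20$ in (3.2), we find $|q_1-e|,|q_2-e|\le5\gamma|e|$. The triple is thus within $4K\gamma|e|$ of $(e,be,be)$, so it is mixed. Refine it by Lemma 3.6 with parameters $\lambda_0$ and $\varepsilon'$.

For $\lambda_0\le\lambda\le\vartheta$ the resulting refinement satisfies

$$\sum_i\eta_i^\lambda r_i^{d-\sigma}\le C(\delta\eta)^\lambda+C\varepsilon'\eta^\vartheta\le C(\delta^{\lambda_0}+\varepsilon')\eta^\lambda,$$

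where $C$ does not depend on $\delta$ or $\varepsilon'$. Taking both small gives (iii). The other assertions hold with $c_1:=\min\{\delta,\eta_0\}$. ∎

## 4. Two shapes with the same state

**4.1. The iteration.** In the presence of a source the fields are not piecewise constant. We freeze them at the center of each cube, which requires its side to be small compared with $\eta$. This requirement is what restricts $\sigma$.

Consider the following data.

- A ball $B\subset\subset D$ of diameter at most one, and $\chi^0\in BW^s_p(D)$ vanishing on $B$.
- Functions $u^0\in H^1_0(D)$ and $j^0\in L_2(D;\mathbf R^d)$ with $-\operatorname{div}j^0=f$ in $D$ and $j^0=\beta_{\chi^0}(|\nabla u^0|^2)\nabla u^0$ outside $B$. The field $X^0:=(\nabla u^0,j^0,j^0)$ is $\Lambda$-Lipschitz on $B$.
- A tiling $\mathcal T_0$ of $B$ such that each $X^0(x_Q)$ is admissible with a label $((-1,-1),\eta_Q)$, and $Z_0:=\sum_{Q\in\mathcal T_0}\eta_Q^\vartheta r_Q^{d-\sigma}<\infty$.

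We denote by $e_Q$ the first component of the triple at $x_Q$.

**Proposition 4.1.** *There are $c_2,C>0$, depending only on $d,\sigma,k,K,g_0$, with the following property. Suppose that $\Lambda=0$, or that $\sigma<1-1/d$ and*

$$\Lambda r_Q\le c_2\eta_Q|e_Q|\tag{4.1}$$

*for all $Q\in\mathcal T_0$. Then there are characteristic functions $\chi_1,\chi_2$, equal to $\chi^0$ outside $B$, which have a common state $u$ and satisfy*

$$\|\chi_m-\chi^0\|_\sigma\le CZ_0\quad(m=1,2),\qquad(\chi_1-\chi_2)\nabla u\not\equiv0.$$

*Proof.* We use Theorem 3.8 with $\varepsilon=1/320$. If $\Lambda=0$ we take $\lambda_0=\vartheta$. Otherwise we take $\lambda_0=\vartheta-\sigma$, which is positive by (2.1). In this second case we also cut each cube of the refinement into $N_i^d$ equal cubes, where $N_i:=\lceil4\eta/\eta_i\rceil$. This multiplies its weight by $N_i^\sigma\le1+4(\eta/\eta_i)^\sigma$. By (iii) with $\lambda=\vartheta$ and $\lambda=\vartheta-\sigma$, the subdivided refinement satisfies

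$$\sum_i\eta_i^\vartheta r_i^{d-\sigma}\le\frac{\eta^\vartheta}{64},\qquad r_i\le\frac{\eta_i}{4\eta}.\tag{4.2}$$

For $\Lambda=0$ the first inequality holds as well, and the second is not needed.

*Step 1: Construction.* We define tilings $\mathcal T_n$ of $B$ and fields $X^n=(e^n,j_1^n,j_2^n)$, equal to $X^0$ outside $B$. On each $Q\in\mathcal T_n$ we require that $X^n-X^0$ is constant, that $X_Q:=X^n(x_Q)$ is admissible with a label $(\varsigma_Q,\eta_Q)$, and that (4.1) holds.

Given $Q\in\mathcal T_n$, let $(Q_i,X_i)$ be the above refinement of $X_Q$, scaled to $Q$. The cubes $Q_i$ form $\mathcal T_{n+1}$, and we put $X^{n+1}:=X^n+X_i-X_Q$ on $Q_i$. Choose $c_2:=c_0c_1/(3\sqrt d)$. For $x\in Q_i$, (4.1) and (i) give

$$|X^{n+1}(x)-X_i|=|X^0(x)-X^0(x_Q)|\le\sqrt d\,c_2\eta_Q|e_Q|\le c_0\eta_i|e_i|.$$

By (S), the triple $X_{Q_i}$ is admissible with label $(\varsigma_i,\eta_i)$, and $\frac14|e_Q|\le|e_{Q_i}|\le4|e_Q|$. The second inequality in (4.2) now gives (4.1) for $Q_i$. The first gives

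$$Z_n:=\sum_{Q\in\mathcal T_n}\eta_Q^\vartheta r_Q^{d-\sigma}\le64^{-n}Z_0.$$

*Step 2: Convergence of the fields.* Let $E_0:=\sup_B|\nabla u^0|$. For $Q\in\mathcal T_n$ we have $|e_Q|\le4^nE_0$. By (i) and (ii), $|X_i-X_Q|\le C(\eta_Q+\eta_i)|e_Q|$. Since $\eta^2r^d\le\eta^\vartheta r^{d-\sigma}$ for $\eta,r\le1$, it follows that

$$\|X^{n+1}-X^n\|_{L_2}^2\le CE_0^2\,16^n(Z_n+Z_{n+1})\le CE_0^2Z_0\,4^{-n}.$$

Each increment consists of the gradient of a function in $H_0^1(B)$ and two divergence-free fields. Hence $X^n$ converges in $L_2(D)$ to $(\nabla u,j_1,j_2)$, where $u\in H^1_0(D)$ and $-\operatorname{div}j_m=f$.

*Step 3: Convergence of the shapes.* Put $\chi_m^n:=(1+\varsigma_{Q,m})/2$ on $Q\in\mathcal T_n$ and $\chi_m^n:=\chi^0$ outside $B$. By (ii), the signs change only on cubes with $\eta_i\ge c_1$. Therefore

$$\|\chi_m^{n+1}-\chi_m^n\|_\sigma\le Cc_1^{-\vartheta}Z_{n+1}.$$

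So $\chi_m^n$ converges to a characteristic function $\chi_m$ with $\|\chi_m-\chi^0\|_\sigma\le CZ_0$.

Admissibility and (4.1) give $|j_m^n-\beta_{\chi_m^n}(|e^n|^2)e^n|\le C\eta_Q|e_Q|$ on $Q\in\mathcal T_n$. The squared $L_2$ norm of this difference is at most $CE_0^216^nZ_n$, which tends to zero. Thus $j_m=\beta_{\chi_m}(|\nabla u|^2)\nabla u$, that is, $u=u(\chi_1)=u(\chi_2)$.

*Step 4: The shapes differ.* By (iv), some $Q\in\mathcal T_1$ has $\varsigma_Q=(1,-1)$. On this cube $j_1^1-j_2^1$ is a constant of norm at least $2((1-\gamma)g_0-\tau\gamma)|e_Q|>0$. Every later increment of the fluxes, restricted to $Q$ and extended by zero, is divergence-free in $\mathbf R^d$. It therefore has integral zero. Hence $\int_Q(j_1-j_2)\,dx\ne0$. Since $j_1-j_2=2g(\nabla u)(\chi_1-\chi_2)\nabla u$, the proof is complete. ∎

**4.2. The initial field.**

*Proof of Theorem 2.2.* Choose a small ball $B'\subset\subset D$ on which $f$ has no zero. We have $[\chi\chi_{B'}]_D\le[\chi]_{B'}+[\chi_{B'}]_{\mathbf R^d}$, and this tends to zero with the radius. We may therefore assume that the radius is less than $\min\{\varepsilon,1/2\}$ and that $\chi^0:=\chi(1-\chi_{B'})$ satisfies $\|\chi^0-\chi\|_\sigma<\varepsilon/4$.

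We use the classical interior regularity theory for $-\operatorname{div}A(x,\nabla u)=f$, see [Ladyzhenskaya and Ural'tseva, 1968, Chapter 4]. If $A\in C^2$, $k\le\partial_eA\le K$, $|A|+|\partial_xA|\le C|e|$ and $f\in C^1$, then $H^1$ solutions are locally $C^2$. The local $C^2$ norms are bounded in terms of the $H^1$ norm and the bounds on the data.

In particular $u(\chi^0)\in C^2(B')$. It is not constant there, so $\nabla u(\chi^0)\ne0$ on the closure of some ball $B\subset\subset B'$. Fix a smooth $1$-Lipschitz function $\zeta:\mathbf R^d\to[0,1]$ that is positive exactly on $B$. For $0<t\le\gamma$ let $u_t\in H^1_0(D)$ solve

$$-\operatorname{div}j_t=f,\qquad j_t:=\big(\beta_{\chi^0}(|\nabla u_t|^2)+t\zeta\,g(\nabla u_t)\big)\nabla u_t.$$

This law is a pointwise convex combination of the two given laws. Strong monotonicity shows that $u_t\to u(\chi^0)$ in $H^1$ as $t\searrow0$, and the $u_t$ are bounded in $C^2(\overline B)$. For small $t$ we thus have $|\nabla u_t|\ge c>0$ on $B$, and

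$$X^0:=(\nabla u_t,j_t,j_t)=Y_{(-1,-1),t\zeta}(\nabla u_t)\quad\text{on }B$$

is $\Lambda$-Lipschitz. Here $c,\Lambda>0$ and the constants below are independent of $t$.

Put $\eta_Q:=t\zeta(x_Q)$ and $c_3:=c_2c/\Lambda$. Start from a Whitney tiling of $B$ and subdivide cubes dyadically until $r_Q\le c_3\eta_Q$. The process stops in each Whitney cube, since $\zeta$ has a positive lower bound there. The resulting tiling $\mathcal T_0$ satisfies (4.1).

The cubes that were never subdivided contribute at most $Ct^\vartheta$ to $Z_0$. For any other cube the parent failed the test, so $2r_Q>c_3(\eta_Q-\sqrt d\,r_Q)$. Hence $\eta_Q\le Cr_Q$ and

$$\eta_Q^\vartheta r_Q^{d-\sigma}\le C\eta_Q^{\vartheta-\sigma}r_Q^d\le Ct^{\vartheta-\sigma}|Q|.$$

It follows that $Z_0\le Ct^{\vartheta-\sigma}$. Proposition 4.1 with $t$ small proves the theorem. ∎

*Proof of Proposition 2.5.* We may assume $B_{3R}\subset\subset D$ with $R\le1/2$. Put $B:=B_R$, $a:=\beta_-+\gamma g$ and $A:=(a/\beta_-+d-1)/d$. Let $U:=x_1$ in $B$ and

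$$U:=\big(A+(1-A)R^d|x|^{-d}\big)x_1\quad\text{outside }B.$$

This function solves the homogeneous equation with conductivity $a$ in $B$ and $\beta_-$ outside. Let $u^0$ be its product with a function in $C_c^\infty(B_{3R})$ that equals one on $B_{2R}$. Let $j^0$ be the corresponding flux. Then $f:=-\operatorname{div}j^0$ lies in $C_c^\infty(D)$ and does not depend on $\sigma$.

On $B$ we have $X^0=Y_{(-1,-1),\gamma}(\mathbf e_1)$. Apply Proposition 4.1 with $\Lambda=0$, $\chi^0=0$ and a Whitney tiling of $B$. ∎

## 5. Uniqueness at and above the critical exponent

For a measurable set $I$ we write $\Theta(x,r):=|I\cap B_r(x)|/|B_r|$.

**5.1. A gradient bound and a covering.** The first lemma is a one-point variant of the gradient estimates under Dini mean oscillation in [Dong and Kim, 2017].

**Lemma 5.1.** *Let $k\le a\le K$ be measurable on $B_2$ and constant on $B_2\setminus I$, and assume $\int_0^2\Theta(0,r)\,dr/r\le1$. Let $v\in H^1(B_2)$ solve $-\operatorname{div}(a\nabla v)=h$, and put $N:=\|\nabla v\|_{L_2(B_2)}+\|h\|_{L_\infty}$. Then*

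$$\int_{B_r}|\nabla v|^2\,dx\le CN^2r^d\qquad\text{for }0<r\le2.$$

*Proof.* After division by a constant, $a=1$ outside $I$. Solutions of $-\operatorname{div}(a\nabla w)=h_0+\operatorname{div}G$ satisfy the Caccioppoli inequality

$$\|\nabla w\|_{L_2(B_1)}\le C\big(\|w\|_{L_1(B_{3/2})}+\|G\|_{L_2(B_{3/2})}+\|h_0\|_{L_\infty}\big).\tag{5.1}$$

This form follows by testing with $\zeta^{2(d+2)}w$ for a cut-off function $\zeta$, and interpolating $L_2$ between $L_1$ and $L_{2d/(d-2)}$.

Put $F:=(a-1)\nabla v\,\chi_{B_2}$. Let $w:=\Gamma*\operatorname{div}F$, where $\Gamma$ is the fundamental solution of $-\Delta$. Then $\|\nabla w\|_{L_2}\le CN$ and

$$\|w\|_{L_1(B_2)}\le C\|F\|_{L_1}\le C\Theta(0,2)^{1/2}N.$$

The function $z:=v-w$ solves $-\Delta z=h$ in $B_2$, so $|\nabla z|\le CN$ in $B_{3/2}$. Moreover $-\operatorname{div}(a\nabla w)=\operatorname{div}((a-1)\nabla z)$. By (5.1), $\|\nabla w\|_{L_2(B_1)}\le C\Theta(0,2)^{1/2}N$. The same bound follows for $\|\nabla v\|_{L_2(I\cap B_1)}$, and the Cauchy–Schwarz inequality gives $\|F\|_{L_1(B_1)}\le C\Theta(0,2)N$.

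Let $M(r):=N+r^{-d/2}\|\nabla v\|_{L_2(B_r)}$. Rescaling the last estimate yields

$$r^{-d}\|F\|_{L_1(B_r)}\le C\,\Theta(0,2r)M(2r),\qquad0<r\le1.\tag{5.2}$$

Now let $r=2^{-n}$ with $n\ge1$. The part of $F$ inside $B_{2r}$ contributes to $w$ a function whose $L_1(B_{3r/2})$ norm is at most $Cr\|F\|_{L_1(B_{2r})}$. The remaining part contributes a function whose gradient on $B_{3r/2}$ is at most $C\int_{|y|>2r}|F||y|^{-d}\,dy$. Apply (5.1) at scale $r$ to $v=z+w$ minus a suitable constant. Together with (5.2) this gives

$$M(2^{-n})\le CN+C\sum_{l=0}^{n-1}\Theta(0,2^{1-l})M(2^{1-l}).$$

Since $\Theta(0,r)\le2^d\Theta(0,r')$ for $r\le r'\le2r$, the sum of all $\Theta(0,2^{1-l})$ is at most $C$. The discrete Gronwall inequality gives $M(2^{-n})\le CN$. ∎

**Lemma 5.2.** *There are $P_0,C>0$ with the following property. Let $I\subset B_4$ satisfy $|I|\le|B_2|/4$ and $[\chi_I]_{B_4}\le P$, where $0<P\le P_0$. Then almost all of $I\cap B_1$ is covered by dyadic cubes $Q_i$ with $\sum r_i^{d-\sigma}\le CP$. The parent of each $Q_i$ contains a point $x_i\in B_2$ with $\int_0^2\Theta(x_i,r)\,dr/r\le1$.*

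*Proof.* For $x\in B_2$ put

$$S(x):=\int_0^2\Theta(x,r)\big(1-\Theta(x,r)\big)\frac{dr}r,\qquad U:=\Big\{x\in B_2:\ S(x)>\frac1{32d}\Big\}.$$

The set $U$ is open by Fatou's lemma. We have $\Theta(x,2)\le1/4$, and $\Theta$ is $d$-Lipschitz as a function of $\log r$. If $\Theta(x,\cdot)$ reaches $1/2$, then $S(x)\ge\frac3{16}\cdot\frac1{4d}$, so $x\in U$. Hence $U$ contains all density points of $I$ in $B_2$. For $x\in B_2\setminus U$ we obtain $\int_0^2\Theta(x,r)\,dr/r\le2S(x)\le1$.

Frostman's lemma [Mattila, 1995, Theorem 8.8] provides a measure $m$ on $U$ with $m(B_r(y))\le r^{d-\sigma}$ for all balls and $\mathcal H^{d-\sigma}_\infty(U)\le Cm(U)$. Here $\mathcal H^{d-\sigma}_\infty$ is the Hausdorff content. The quantity $2\Theta(1-\Theta)$ is the mean of $|\chi_I(y)-\chi_I(z)|$ over $B_r(x)\times B_r(x)$. By Fubini's theorem,

$$m(U)\le32d\int S\,dm\le C\int_{B_4}\int_{B_4}|\chi_I(y)-\chi_I(z)|\int_{|y-z|/2}^\infty\frac{dr}{r^{d+\sigma+1}}\,dy\,dz\le CP.$$

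So $U$ has a cover by disjoint half-open dyadic cubes of weight at most $CP$.

Let $W$ be a maximal dyadic cube in $U$ that is not contained in a cube of the cover. The cubes of the cover inside $W$ fill it, so their weight is at least $r_W^{d-\sigma}$. We replace them by $W$, and do so for all such $W$. This does not increase the weight, and afterwards no cube of the cover has its parent contained in $U$.

Finally, keep only the cubes that meet $B_1$. For small $P_0$ their parents lie in $B_2$, and thus contain points $x_i\in B_2\setminus U$. ∎

**5.2. Proof of Theorem 2.3.** Let $u=u(\chi_1)=u(\chi_2)$. Put $A:=\{\chi_1=1,\ \chi_2=0\}$ and $I:=D\setminus A$. By symmetry it suffices to show that $|A|=0$. The field $F:=(\beta_-\beta_{\chi_1}-\beta_+\beta_{\chi_2})\nabla u$ satisfies

$$F=0\ \text{ on }A,\qquad|F|\le C|\nabla u|,\qquad\operatorname{div}F=(\beta_+-\beta_-)f.$$

Since $[\chi_I]_D\le[\chi_1]_D+[\chi_2]_D$, the function $w(x):=\chi_I(x)\int_A|x-y|^{-d-\sigma}dy$ is integrable. It vanishes on $A$.

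Suppose $|A|>0$. Choose a point $x_0\in A$ with $f(x_0)\ne0$ that is a Lebesgue point of $f$, $|\nabla u|^2$, $\chi_I$ and $w$. For small $\ell>0$ and $y\in B_4$ set

$$v_\ell(y):=\frac{u(x_0+\ell y)}\ell,\qquad F_\ell(y):=F(x_0+\ell y),\qquad I_\ell:=\frac{I-x_0}\ell\cap B_4.$$

Constants may now depend on $u$, $f$ and $x_0$, but not on $\ell$. As $\ell\searrow0$, the norms $\|\nabla v_\ell\|_{L_2(B_4)}$ stay bounded, $|I_\ell|\to0$, and

$$P:=\ell+[\chi_{I_\ell}]_{B_4}\le\ell+2\ell^{\sigma-d}\int_{B_{4\ell}(x_0)}w\,dx=o(\ell^\sigma).\tag{5.3}$$

Let $Q_i$ and $x_i$ be given by Lemma 5.2 for $I_\ell$. The function $v_\ell$ solves the rescaled state equation for $\chi_1$. Its right-hand side is bounded, and its coefficient equals $\beta_+$ outside $I_\ell$. Lemma 5.1 on $B_2(x_i)$ therefore gives

$$\int_{Q_i}|F_\ell|\,dy\le Cr_i^d.\tag{5.4}$$

Put $\rho:=(C_*P)^{1/(d-1-\sigma)}$. If the constant $C_*$ is large, then

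$$\sum_{r_i>\rho}\operatorname{diam}Q_i\le\sqrt d\,\rho^{-(d-1-\sigma)}\sum_ir_i^{d-\sigma}\le\frac14.$$

So the set $T$ of radii $t\in(1/2,1)$ for which $\partial B_t$ misses all cubes with $r_i>\rho$ has measure at least $1/4$.

Since $f(x_0)\ne0$, there is $c>0$ such that, for small $\ell$ and almost every $t\in(1/2,1)$,

$$c\ell\le\Big|\int_{B_t}\operatorname{div}F_\ell\,dy\Big|\le\int_{\partial B_t}|F_\ell|\,d\mathcal H^{d-1}.$$

We integrate over $T$. As $F_\ell$ vanishes almost everywhere in $B_1\setminus\bigcup_iQ_i$, (5.3) and (5.4) give

$$\frac{c\ell}4\le C\sum_{r_i\le\rho}r_i^d\le C\rho^\sigma P=CP^{1/\vartheta}=o(\ell^{\sigma/\vartheta}).$$

By (2.1) we have $\sigma\ge\vartheta$. The right-hand side is thus $o(\ell)$, a contradiction. ∎

**5.3. Proof of Corollary 2.4.** The equivalence of (a) and (b) follows from Theorems 2.2 and 2.3.

The sets $\{\chi:[\chi]_D\le M\}$ are compact in $L_1(D)$, by [Di Nezza et al., 2012, Theorem 7.1] and Fatou's lemma. Subtracting two state equations gives

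$$\|\nabla u(\chi')-\nabla u(\chi)\|_{L_2}\le C\|(\chi'-\chi)\nabla u(\chi)\|_{L_2}.$$

Hence the state depends continuously on $\chi\in L_1(D)$, and (1.2) has minimizers.

A continuous injection on a compact metric space has a uniformly continuous inverse. So (b) implies (c), and the converse is immediate.

Let $\chi_\alpha$ minimize (1.2) with $u_d=u(\chi^\dagger)$. Comparison with $\chi^\dagger$ gives $[\chi_\alpha]_D\le[\chi^\dagger]_D$ and $\|u(\chi_\alpha)-u_d\|_{L_2}^2\le\alpha[\chi^\dagger]_D$. Thus (c) implies (d). Finally, two shapes with the same state define the same minimization problems, so (d) implies (b). ∎

## Conclusion

Every Gagliardo penalization with $0<sp<1$ produces optimal shapes, but not every one recovers all shapes of its own admissible class from exact data. For $d\ge3$, distinct constant conductivities and a $C^1$ source that is non-zero almost everywhere, recovery holds exactly when $sp\ge1-1/d$. For $d=3$ and $p=2$, recovery holds for $1/3\le s<1/2$ and fails for $0<s<1/3$.

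The counterexamples cover quasi-linear laws, whereas our uniqueness proof uses constant conductivities. We make no assertion about the plane, where the first splitting in Lemma 3.4 is not available.

## References

[Alberti et al., 2025] Alberti, G., Massaccesi, A., and Merlo, A. (2025). Frobenius theorem and fine structure of tangency sets to non-involutive distributions. arXiv:2506.03715.

[Alessandrini, 1986] Alessandrini, G. (1986). An identification problem for an elliptic equation in two variables. *Ann. Mat. Pura Appl.*, 145:265–295.

[Bonito et al., 2017] Bonito, A., Cohen, A., DeVore, R., Petrova, G., and Welper, G. (2017). Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.*, 49(2):1570–1592.

[Crippa et al., 2017] Crippa, G., Gusev, N., Spirito, S., and Wiedemann, E. (2017). Failure of the chain rule for the divergence of bounded vector fields. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 17(1):1–18.

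[Di Nezza et al., 2012] Di Nezza, E., Palatucci, G., and Valdinoci, E. (2012). Hitchhiker's guide to the fractional Sobolev spaces. *Bull. Sci. Math.*, 136(5):521–573.

[Dong and Kim, 2017] Dong, H. and Kim, S. (2017). On $C^1$, $C^2$, and weak type-(1,1) estimates for linear elliptic operators. *Comm. Partial Differential Equations*, 42(3):417–435.

[Ladyzhenskaya and Ural'tseva, 1968] Ladyzhenskaya, O. A. and Ural'tseva, N. N. (1968). *Linear and quasilinear elliptic equations*. Academic Press, New York.

[Maddalena et al., 2003] Maddalena, F., Solimini, S., and Morel, J.-M. (2003). A variational model of irrigation patterns. *Interfaces Free Bound.*, 5(4):391–415.

[Mattila, 1995] Mattila, P. (1995). *Geometry of sets and measures in Euclidean spaces*. Cambridge University Press.

[Milton, 2002] Milton, G. W. (2002). *The theory of composites*. Cambridge University Press.

[Müller and Šverák, 2003] Müller, S. and Šverák, V. (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, 157(3):715–742.

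[Richter, 1981] Richter, G. R. (1981). An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.*, 41(2):210–221.

[Rüland et al., 2018] Rüland, A., Zillinger, C., and Zwicknagl, B. (2018). Higher Sobolev regularity of convex integration solutions in elasticity: The Dirichlet problem with affine data in $\operatorname{int}(K^{lc})$. *SIAM J. Math. Anal.*, 50(4):3791–3841.

[Sturm, 2013] Sturm, K. (2013). Lagrange method in shape optimization for non-linear partial differential equations: A material derivative free approach. *WIAS Preprint No. 1817*.

[Xia, 2003] Xia, Q. (2003). Optimal paths related to transport problems. *Commun. Contemp. Math.*, 5(2):251–279.
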